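# The Natural Boundary of the Entropy of a Hidden Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the entropy rate of a finite hidden Markov process can be continued to complex parameters. Consider it as a function of all transition and emission probabilities, starting from positive values. It continues meromorphically along a path if and only if the path avoids the points where zeros of the periodic partition functions (Yang–Lee zeros) accumulate. For almost every source and direction of the noise, the same holds for the low-noise series in the single variable $\epsilon$. That series then has a natural boundary, which rules out a large class of closed forms. For almost every binary model, its radius of convergence is the distance to the nearest accumulation point of zeros. For the binary symmetric source and channel we prove a natural boundary when outputs are also erased, for almost every erasure probability. The symmetric case without erasures is left open.

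**Key words:** hidden Markov process, entropy, Yang–Lee zeros, natural boundary

## 1. Introduction

A Markov source observed through a memoryless channel produces a *hidden Markov process* (HMP). Its entropy rate $H$ governs how far the received sequence can be compressed and how much it reveals about the source. Blackwell [1] expressed $H$ as an integral against a measure that is rarely explicit, so much later work has relied on series.

Zuk, Kanter and Domany [2] wrote the probability of a received word as the partition function of an Ising chain in a random field. They expanded $H$ in the noise $\epsilon$, asked where the series converges, and estimated its radius from eleven coefficients. Their conjecture that finite chains give the exact coefficients was proved in [3]. Han and Marcus [4] proved that $H$ is analytic under positivity assumptions. That paper and [5] give complex regions in which it remains analytic. These regions are inner estimates, and do not identify what stops the continuation. For the symmetric binary model, Mergen has shown that $H$ is differentially transcendental (we know this result from its description in [6]). This does not restrict the domain either, as the Gamma function shows.

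The Ising picture suggests that the obstruction should be the zeros of the partition functions, as in the theory of Yang and Lee [7]. We prove that it is, for any number of states and output letters.

The difficulty is cancellation. Each word contributes a term $-Z\log Z$ to the entropy. At complex parameters the prefactors $Z$ are complex, and exponentially many singularities crowd together. They need not survive in the limit. For example, the sums $\sum Z^n$ at integer replica index $n$ have algebraic growth rates, with only finitely many singular points in $\epsilon$.

We avoid estimating these cancellations. Multiplying the transfer matrix of one output letter by a constant changes the process but moves none of the zeros. A Hartogs-type argument carries any hypothetical continuation along this deformation, to a limit in which all letters but one are rare. There the singularities appear finitely many at a time. The monodromy around one of them is a constant times a sum of partition functions with positive integer coefficients. This sum is positive at physical parameters, so it cannot vanish identically.

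Several ingredients are known. Analyticity under a cone condition is due to Ruelle [8]. Determinant formulas for Lyapunov exponents and entropy rates are found in [9, 10], and the characterization of cone conditions by singular values in [11]. Zeros of traces are related to bifurcation of matrix groups in [12]. Accumulating singularities of series coefficients serve as a test of solvability in [13]. To our knowledge, the impossibility of continuing $H$ further is new.

Section 2 states the results. Section 3 describes the zero-free region, and Section 4 continues $H$ throughout it. Section 5 shows that $H$ goes no further. Section 6 treats series in one variable, and Section 7 is a summary. Two technical lemmas are proved in the Appendix.

## 2. A Hidden Markov Process and Its Yang–Lee Zeros

### 2.1 The process and its entropy

The source has $q\ge2$ states and transition matrix $P$. State $s$ emits the letter $a\in\{0,\dots,m-1\}$, $m\ge2$, with probability $W_{sa}$. Let $D_a$ be the diagonal matrix with entries $W_{sa}$. For a word $w=a_1\cdots a_N$ of length $|w|=N$, put
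$$M_a=D_aP,\qquad M_w=M_{a_1}\cdots M_{a_N}.$$
If $\pi$ is the stationary row vector of $P$, then
$$\Pr(w)=\pi M_w\mathbf 1,\qquad H=-\lim_{N\to\infty}\frac1N\sum_{|w|=N}\Pr(w)\log\Pr(w).$$

Let $\mathcal V$ be the affine space of all *complex* pairs $x=(P,W)$ with row sums one. Let $\mathcal V_+$ be the subset on which all entries are positive. We regard $H$ as a function on $\mathcal V_+$ and continue it into $\mathcal V$. Continuation along a path includes its endpoint, and different paths may give different branches.

### 2.2 The zeros and the main results

Closing the chain into a ring gives the partition function
$$Z(w)=\operatorname{tr}M_w ,$$
a polynomial on $\mathcal V$. For the symmetric binary model this is, up to normalization, the partition function of the periodic Ising chain of [2], with $w$ giving the signs of the fields.

The *Yang–Lee set* $\mathcal Y$ consists of the points each of whose neighbourhoods contains zeros of $Z(w)$ for infinitely many $w$. It is closed, and we shall see that it misses $\mathcal V_+$. Let $\Omega$ be the component of $\mathcal V\setminus\mathcal Y$ containing $\mathcal V_+$.

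**Theorem 1.** *The entropy rate continues meromorphically along a path in $\mathcal V$ starting in $\mathcal V_+$ if and only if the path stays in $\Omega$.*

For the low-noise series take $m=q$ and $W=I+\epsilon T$. Call $(P,T)$ *admissible* if $P$ is a positive invertible stochastic matrix, and $T$ has positive off-diagonal entries and zero row sums. Write
$$H(P,I+\epsilon T)=\sum_{k\ge0}H^{(k)}\epsilon^k. \tag{1}$$
Define $\mathcal Y_{P,T}\subset\mathbb C$ as above, from the zeros of the polynomials $Z(w)$ in $\epsilon$. Let $\Omega_{P,T}$ be the component of its complement containing $0$.

**Theorem 2.** *(a) For every admissible pair, (1) continues meromorphically along every path from $0$ in $\Omega_{P,T}$. For Lebesgue-almost every admissible pair, it continues along no path that leaves $\Omega_{P,T}$, and the complement of $\Omega_{P,T}$ contains an arc.*

*(b) If $q=2$, the radius of convergence of (1) is at least $\operatorname{dist}(0,\mathcal Y_{P,T})$ for every admissible pair. Equality holds for almost every pair.*

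Khovanskii [14, Ch. 5] studies the germs that continue along every path avoiding some countable set. His class contains all functions meromorphic in $\mathbb C$. It is closed under arithmetic, composition, differentiation, integration, and solving algebraic or linear differential equations. Since a path can reach an arc while avoiding any given countable set, we obtain the following.

**Corollary.** *For almost every admissible pair, the function (1) cannot be built from functions meromorphic in $\mathbb C$ by finitely many of these operations.*

Thus no such formula exists even if Gamma, zeta, elliptic and hypergeometric functions are allowed.

The model of [2] has a symmetric binary source with flip rate $p$, and a binary symmetric channel with crossover probability $\epsilon$. Such models form a null set, so the almost-everywhere statements do not cover them. We can treat them if each output is also erased independently with probability $e$.

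**Theorem 3.** *Consider the symmetric binary model with erasures. In each statement below, $e\in(0,1)$ lies outside a set of logarithmic capacity zero, which may depend on the fixed parameter.*

*(a) Fix $p\in(0,1)$, $p\ne\frac12$. Form the Yang–Lee set in the $\epsilon$-plane from words in all three output letters. The low-noise series continues meromorphically along exactly those paths from $0$ that avoid this set. The points it cannot reach include an arc.*

*(b) Fix $\epsilon\in(0,\frac12)$. As a function of $p$, $H$ is meromorphic in the disc $|1-2p|<1$, and the circle $|1-2p|=1$ is its natural boundary.*

## 3. The Zero-Free Region

We write $A\asymp B$ when $A/B$ is bounded above and below by positive constants, and $\mathbb D_r=\{\zeta\in\mathbb C:|\zeta|<r\}$. A matrix is *proximal* if it has a simple eigenvalue strictly larger in modulus than all the others.

The matrices act on the projective space of complex row vectors by $f_w[v]=[vM_w]$. Call $x$ *dominated* if there is a nonempty open set $U$, relatively compact in an affine chart, such that every $f_a$ is defined on $\overline U$ and maps it into $U$. This is an open condition on $x$. Put $K=\bigcup_a f_a(\overline U)$.

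The next lemma is a version of [11] that allows singular matrices. It is proved in the Appendix.

**Lemma 1.** *(a) Near a dominated point there are uniform constants $C$ and $\gamma<1$ such that*
$$\|M_{uv}\|\asymp\|M_u\|\,\|M_v\|,\qquad \|\wedge^2M_w\|\le C\gamma^{|w|}\|M_w\|^2. \tag{2}$$
*Each $f_a$ contracts the infinitesimal Carathéodory metric of $U$ by the factor $\gamma$. Moreover, $f_w(K)$ has diameter $O(\gamma^{|w|})$, and $\|vM_w\|\asymp\|v\|\,\|M_w\|$ for $[v]\in K$.*

*(b) Suppose that no $M_w$ is zero, that the second estimate in (2) holds, and that $\|M_{uv}\|\ge e^{-o(|uv|)}\|M_u\|\,\|M_v\|$ as $|uv|\to\infty$. Then $x$ is dominated.*

Suppose $P$ is positive and $W$ is nonnegative with no zero column. The nonzero rows of $M_w$ then have comparable entries. By Birkhoff's contraction theorem their directions agree up to an exponentially small error. So (2) holds, and $x$ is dominated. This covers $\mathcal V_+$ and the noiseless points in Theorems 2 and 3, which lie in its closure.

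Near any dominated point, apply (2) to the powers of a nonempty word. This shows that $M_w$ is proximal. Its top eigenvalue $\mu(w)$ and its other eigenvalues $\mu_2(w),\dots,\mu_q(w)$ satisfy
$$|\mu(w)|\asymp\|M_w\|,\qquad|\mu_j(w)|\le\gamma^{|w|}|\mu(w)|. \tag{3}$$
Thus $Z(w)=\mu(w)(1+O(\gamma^{|w|}))$, and dominated points lie outside $\mathcal Y$.

Put $\mu_0=\mu(0)$. Let $\Pi=RL$ be the top spectral projection of $M_0$, where $L$ is a row, $R$ is a column and $LR=1$. Define
$$Q_w=LM_wR .$$
This is the partition function of $w$ placed in an infinite background of zeros. Since $(M_0/\mu_0)^n\to\Pi$, Lemma 1 gives $[L]\in K$ and $vR\neq0$ on $K$. It also gives
$$|Q_w|\asymp\|M_w\|,\qquad \frac{Q_{uwv}Q_w}{Q_{uw}Q_{wv}}=1+O(\gamma^{|w|}). \tag{4}$$
For the last estimate, the numerator minus the denominator is $(LM_u\wedge L)(\wedge^2M_w)(M_vR\wedge R)$.

Call $x$ *generating* if the $M_a$ generate the full matrix algebra. This is a Zariski-open condition. It holds when $P$ is invertible with nonzero entries and the rows of $W$ are distinct. Indeed, the algebra then contains $P=\sum M_a$, its inverse, the $D_a$, and hence all matrix units.

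**Lemma 2.** *Let $B$ be a connected open subset of $\mathcal V$, or of a complex line in $\mathcal V$, containing a generating point. Let $E$ be a nowhere zero holomorphic matrix function on $B$, and $F_w=\operatorname{tr}(EM_w)$. Assume that:*

1. *on each compact subset of $B$, only finitely many $F_w$ have zeros;*
2. *uniformly near some dominated point of $B$, $|F_w|\asymp\|M_w\|$ for all long $w$.*

*Then every point of $B$ is dominated.*

*Proof.* All limits below are locally uniform on $B$. On each relatively compact subdomain, the functions $|w|^{-1}\log|F_w|$ are eventually harmonic and uniformly bounded above. They are bounded below at the dominated point. By Harnack's inequality they form a normal family.

It follows that
$$\frac1{|w|}\log\Big|\frac{F_{uwv}}{F_w}\Big|\to0\quad(u,v\text{ fixed},\ |w|\to\infty),\qquad \frac1{|uv|}\log\Big|\frac{F_{uv}}{F_uF_v}\Big|\to0\quad(|u|,|v|\to\infty). \tag{5}$$
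Indeed, any subsequential limit is harmonic, and by (2) it vanishes near the dominated point.

Choose $q^2$ pairs $(u,v)$ for which the matrices $M_vEM_u$ form a basis at the generating point. They form a basis outside a proper analytic subset of $B$. Since $F_{uwv}=\operatorname{tr}(M_vEM_uM_w)$, (5) gives $\|M_w/F_w\|\le e^{o(|w|)}$ outside that subset. The maximum principle extends this bound to $B$. Hence $\|M_w\|=|F_w|e^{o(|w|)}$. In particular no $M_w$ vanishes, and (5) gives the product estimate of Lemma 1(b).

The functions $|w|^{-1}\log(\|\wedge^2M_w\|/|F_w|^2)$ are subharmonic or identically $-\infty$. They are at most $o(1)$ on $B$, and at most $\log\gamma+o(1)$ on an open subset. By the two-constants theorem, their upper limit is negative at every point. Lemma 1(b) now applies. ∎

Taking $E=I$ shows that **$\Omega$ is the component of the dominated set containing $\mathcal V_+$**. Likewise, $\Omega_{P,T}$ is the component of the dominated part of its line containing $0$. The same holds for the line in Theorem 3(a).

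## 4. Continuation in the Zero-Free Region: Exact Formulas

Let $\widetilde\Omega$ be the universal cover of $\Omega$, and fix a lift of $\mathcal V_+$. On $\widetilde\Omega$ use the logarithms of $\mu(w)$ and $Q_w$ that are real on this lift. For long $w$, the ratio in (4) stays close to one throughout any given compact connected set meeting the lift. Therefore, for long $w$ and locally uniformly on $\widetilde\Omega$,
$$\log Q_{uwv}+\log Q_w-\log Q_{uw}-\log Q_{wv}=O(\gamma^{|w|}). \tag{6}$$

Give the letter $a$ a weight $t_a$, and write $\mathbf t^w=\prod_it_{a_i}$. With a replica index $\alpha$, define for small $\mathbf t$
$$d(x,\mathbf t,\alpha)=\exp\Bigg(-\sum_{|w|\ge1}\frac{\mathbf t^w}{|w|}\,\frac{\mu(w)^\alpha}{\prod_{j\ge2}\big(1-\mu_j(w)/\mu(w)\big)}\Bigg). \tag{7}$$

**Lemma 3.** *The function $d$ extends holomorphically to $\widetilde\Omega\times\mathbb C^m\times\mathbb C$.*

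*Proof.* We use Ruelle's theorem [15] in the following form. Attach a bounded domain in $\mathbb C^{q-1}$ to each vertex of a finite directed graph. Attach to each edge a bounded holomorphic weight on its initial domain, and a holomorphic map from that domain into a compact subset of its final domain. A closed path gives a composite map $f$ with a unique fixed point. Let $\tau_N$ be the sum, over closed paths of length $N$, of the product of weights along the periodic orbit divided by $\det(I-Df)$. Then $\exp(-\sum z^N\tau_N/N)$ is entire in $z$, and depends holomorphically on holomorphic parameters in the data.

Fix a point of $\widetilde\Omega$. Take as vertices the words $u$ of a large length $n$. Attach to $u$ the ball $U_u$ of small radius $\delta$ about $[LM_u]$, in the Carathéodory length metric of $U$. Use the chart $vR=1$. For letters $a,b$ and a word $u'$ of length $n-1$, attach $f_a$ to the edge $bu'\to u'a$. Its image lies within distance $\gamma\delta+O(\gamma^n)$ of the centre of $U_{u'a}$. This is less than $\delta$ when $n$ is large.

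Give the edge leaving $u$ with letter $a$ the weight $t_a(vM_aR)^\alpha$. Choose the branch of $\log(vM_aR)$ that equals $\log Q_{ua}-\log Q_u$ at the centre. By (6), it equals $\log Q_{wua}-\log Q_{wu}$ at $[LM_{wu}]$ for every $w$.

Closed paths of length $N$ correspond to words $w$ of length $N$. The sum of the logarithms along the periodic orbit is
$$\lim_{j\to\infty}(\log Q_{w^{j+1}}-\log Q_{w^j})=\log\mu(w).$$
The eigenvalues of $Df_w$ at the fixed point are $\mu_j(w)/\mu(w)$. Ruelle's function at $z=1$ therefore extends (7). The same balls and chart serve for all nearby $x$. ∎

Define
$$G(x,\mathbf t)=-\frac{\partial_\alpha d}{\sum_at_a\partial_{t_a}d}\,\Bigg|_{\alpha=1}. \tag{8}$$

To interpret $G$, take $x\in\mathcal V_+$ and positive weights for which $\sum t_aM_a$ has Perron eigenvalue one. Let $h$ be its right eigenvector and $\Pi_{\mathbf t}$ its spectral projection. The matrices
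$$M'_a=t_a\operatorname{diag}(h)^{-1}M_a\operatorname{diag}(h) \tag{9}$$
belong to another HMP $x'$, with $P'=\sum M'_a$ and $D'_a=t_aD_a(\sum_bt_bD_b)^{-1}$. Its word probabilities are
$$\Pr\nolimits_{\mathbf t}(w)=\mathbf t^w\operatorname{tr}(\Pi_{\mathbf t}M_w).$$

Put $\varphi(a)=\log Q_a$ for a letter, and for longer words put
$$\varphi(awb)=\log Q_{awb}+\log Q_w-\log Q_{aw}-\log Q_{wb}.$$
By (6), $\varphi(w)=O(\gamma^{|w|})$. By telescoping, $\log Q_w$ is the sum of $\varphi$ over all contiguous subwords of $w$.

**Lemma 4.** *For such $x$ and $\mathbf t$, the denominator in (8) is nonzero, and*
$$G(x,\mathbf t)=H(x')+\sum_a\Pr\nolimits_{\mathbf t}(a)\log t_a, \tag{10}$$
$$G(x,\mathbf t)=-\sum_{|w|\ge1}\Pr\nolimits_{\mathbf t}(w)\varphi(w). \tag{11}$$

*Proof.* Let $\chi=\sum\Pr_{\mathbf t}(w)\varphi(w)$. For a word of length $N$ drawn from $\Pr_{\mathbf t}$, the ergodic theorem gives $N^{-1}\log Q_w\to\chi$ boundedly in probability. Since $\Pr_{\mathbf t}(w)\asymp\mathbf t^wQ_w$, the right side of (10) equals $-\chi$.

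The positive numbers $\omega(w)=\mathbf t^w\mu(w)/\prod_j(1-\mu_j(w)/\mu(w))$ are comparable to $\Pr_{\mathbf t}(w)$. By (3), their sum over $|w|=N$ is $(1+O(\gamma^N))\operatorname{tr}(\sum t_aM_a)^N$, which tends to one exponentially fast. So $d(x,z\mathbf t,1)$ has a simple zero at $z=1$.

It also follows that $N^{-1}\sum_{|w|=N}\omega(w)\log\mu(w)\to\chi$. By Abel's theorem, $(1-z)\,\partial_\alpha\log d(x,z\mathbf t,1)\to-\chi$ as $z\uparrow1$. This limit is $G$. ∎

In particular $H(x)=G(x,\mathbf 1)$ on $\mathcal V_+$. The right side is meromorphic on $\widetilde\Omega$, which proves the "if" part of Theorem 1.

## 5. Singularities Derived from a Dilute Limit

### 5.1 Expansion in the density of rare letters

From now on all nonzero letters have a common weight $t$, tied to $t_0$ by
$$\Delta(x;t_0,t):=\det\big(I-t_0M_0-t(P-M_0)\big)=0. \tag{12}$$
Wherever $M_0$ is proximal, (12) has a holomorphic solution $t_0=\mu_0^{-1}+O(t)$ for small $t$. Along it, $\Pi_{\mathbf t}$ is holomorphic and equals $\Pi+O(t)$. We call this solution the *dilute branch*.

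Let $k(w)$ be the number of nonzero letters in $w$. Put
$$\hat M_w=M_w/\mu_0^{|w|-k(w)},\qquad \hat Q_w=L\hat M_wR.$$
The powers of $M_0/\mu_0$ are bounded, so $\|\hat M_w\|\le C^{k(w)+1}$. On the dilute branch,
$$\Pr\nolimits_{\mathbf t}(w)=t^{k(w)}(t_0\mu_0)^{|w|-k(w)}\operatorname{tr}(\Pi_{\mathbf t}\hat M_w). \tag{13}$$
Hence $\sum_{|w|=N}|\Pr_{\mathbf t}(w)|\le C(1+C|t|)^N$, and the series (11) converges near $\widetilde\Omega\times\{t=0\}$.

At $t=0$ only the words $0^N$ contribute to (7), and $d$ at $\alpha=1$ has a simple zero at $t_0=\mu_0^{-1}$. So $G$ is also holomorphic near $\widetilde\Omega\times\{t=0\}$. By the identity theorem, (11) holds there.

Call a word *reduced* if it begins and ends with a nonzero letter. Since $Q_{0w}=Q_{w0}=\mu_0Q_w$, only reduced words and the single letter $0$ contribute to (11).

A *positive sum* is a nonempty finite sum $\sum n_w\hat Q_w$ with positive integer coefficients. Each positive sum is holomorphic on $\Omega$ and positive on $\mathcal V_+$.

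**Proposition 5.** *Let $x(\zeta)$ be a complex line with $x(\mathbb D_r)\subset\Omega$, and fix a lift of this disc to $\widetilde\Omega$. Assume that:*

1. *$M_0$ is proximal on $\overline{\mathbb D}_r$;*
2. *the disc contains a generating point;*
3. *no positive sum vanishes identically on the disc.*

*If $G(t,\zeta)$, taken on the dilute branch, extends meromorphically to a neighbourhood of $\{0\}\times\overline{\mathbb D}_r$, then $x(\overline{\mathbb D}_r)\subset\Omega$.*

*Proof.* Write $G=\sum G_k(\zeta)t^k$. There is $r'>r$ such that all the $G_k$ are meromorphic in $\mathbb D_{r'}$ and $M_0$ is proximal on its closure. We show by induction on $k$ that $Q_w$ has no zero in $\mathbb D_{r'}$ when $k(w)=k$. The case $k=0$ is clear. For $k\ge1$ it suffices to consider reduced words.

Assume the claim below $k$, and work on $\overline{\mathbb D}_s$ with $s<r'$. For some $\gamma_0<1$, uniformly over $k(u)+k(v)\le k$,
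$$\hat Q_{u0^nv}=\hat Q_u\hat Q_v+O(\gamma_0^n). \tag{14}$$
A long reduced word with $k(w)\le k$ has an interior run of at least $|w|/k-1$ zeros. The pieces on its two sides each have fewer nonzero letters than $w$. By (14) and induction on $k(w)$, the $\hat Q_w$ with $k(w)<k$ are therefore uniformly bounded away from zero. The same is true of all but finitely many reduced words with $k(w)=k$.

Apply (14), at the same run, to the four factors of $e^{\varphi(w)}$. The leading terms cancel, so for long reduced words with $k(w)\le k$,
$$e^{\varphi(w)}=1+O(\gamma_0^{|w|/k}).$$
For these words $\varphi(w)$ extends holomorphically to $\mathbb D_s$ and is exponentially small there. Indeed, by (6) it agrees near $\zeta=0$ with the principal logarithm.

Now take the coefficient of $t^k$ in (11). The coefficient of $t^k$ in (13) is holomorphic and $O(|w|^k)$. It vanishes if $k(w)>k$, and equals $\hat Q_w$ if $k(w)=k$. The number of words of length $N$ with $k(w)\le k$ grows polynomially in $N$. So the long words contribute a holomorphic function on $\mathbb D_s$. In the remaining terms, the logarithms of all $Q_w$ with $k(w)<k$ are holomorphic by the induction hypothesis. Thus, near $\zeta=0$,
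$$G_k=-\sum_{w\in\mathcal F}\hat Q_w\log\hat Q_w+(\text{a function holomorphic in }\mathbb D_s). \tag{15}$$
Here $\mathcal F$ is finite, and contains every reduced word with $k(w)=k$ for which $Q_w$ has a zero in $\mathbb D_s$.

Suppose $\zeta_*$ is such a zero. Going once around it changes the right side of (15) by
$$-2\pi i\sum_{w\in\mathcal F}\operatorname{ord}_{\zeta_*}(Q_w)\,\hat Q_w .$$
This is a nonzero multiple of a positive sum, so it is not identically zero. But $G_k$ is single-valued, a contradiction. Since $s<r'$ was arbitrary, the induction is complete.

Lemma 2 with $E=\Pi$ now shows that every point of $x(\mathbb D_{r'})$ is dominated. This disc therefore lies in $\Omega$. ∎

### 5.2 Transport to the dilute limit

The following lemma combines classical facts of Hartogs type.

**Lemma 6.** *Let $Y$ be a connected complex manifold, and let $f(y,\zeta)$ be holomorphic near $Y\times\{0\}$. Let $\varrho(y)$ be the radius of the largest disc about $0$ to which $f(y,\cdot)$ extends meromorphically. Fix $r>0$, and call $y$ regular if $f$ extends meromorphically to a neighbourhood of $\{y\}\times\overline{\mathbb D}_r$.*

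*(a) Outside a pluripolar set, every $y$ with $\varrho(y)>r$ is regular.*

*(b) If $\varrho\ge r$ everywhere, and $\varrho>r$ on a non-pluripolar set, then every $y$ is regular.*

*Proof.* Write $f=\sum c_k(y)\zeta^k$. Let $\varrho_j(y)$ be the largest radius of meromorphic extension with at most $j$ poles, counted with multiplicity. Hadamard's theorem [16] states that
$$v_j(y):=\frac1j\limsup_{k\to\infty}\frac1k\log\big|\det(c_{k+i+l}(y))_{0\le i,l<j}\big|=-\frac1j\sum_{i<j}\log\varrho_i(y).$$
Thus $v_j$ decreases to $-\log\varrho$.

The functions under the upper limit are plurisubharmonic and locally uniformly bounded above. So the upper semicontinuous regularization $v_j^*$ is plurisubharmonic (we allow the constant $-\infty$), and equals $v_j$ outside a pluripolar set [17]. Hence $u=\lim v_j^*$ is plurisubharmonic. It satisfies $u\ge-\log\varrho$, with equality outside a pluripolar set.

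If $u(y)<-\log r$, then $\varrho\ge r'>r$ on a neighbourhood $Y_1$ of $y$. Rothstein's theorem [18] states that a function holomorphic near $Y_1\times\{0\}$, all of whose slices extend meromorphically to $\mathbb D_{r'}$, extends meromorphically to $Y_1\times\mathbb D_{r'}$. So $y$ is regular, which proves (a).

In (b), $u\le-\log r$ almost everywhere, hence everywhere. The inequality is strict at some point, so by the maximum principle it is strict at every point. ∎

The curve (12) contains both the original process, at $(1,1)$, and the dilute limit. We need to join these two points within the curve.

If $P$ is a cyclic permutation and $D_0=\operatorname{diag}(1,0,\dots,0)$, then $\Delta=1-t_0t^{q-1}$, which is irreducible of degree $q$. Reducible forms of degree $q$ form an algebraic set. So there is a proper algebraic subset $\mathcal Z\subset\mathcal V$ outside which:

- $\Delta$ is irreducible;
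- $1$ is a simple eigenvalue of $P$;
- $\partial_{t_0}\Delta(x;1,1)\ne0$.

The last two properties are generic because they hold on $\mathcal V_+$. We choose $\mathcal Z$ so that all three hold with any letter in the role of $0$. The next lemma is proved in the Appendix.

**Lemma 7.** *Let $B\not\subset\Omega$ be an open ball in $\mathcal V$, and let $\Omega'$ be a component of $B\cap\Omega$. Then $B\cap\partial\Omega'$ contains a point outside $\mathcal Z$ at which some $M_a$ is proximal.*

**Proof of Theorem 1, "only if".** Suppose $H$ continues along a path up to its first exit from $\Omega$. We obtain a ball $B\not\subset\Omega$ and a meromorphic function $\hat H$ on $B$ that agrees with a branch of $H$ on a component $\Omega'$ of $B\cap\Omega$. Take a point $x_*$ from Lemma 7, and relabel the letters so that $M_0$ is proximal there.

Remove from the curve $\Delta(x_*;t_0,t)=0$ the finitely many points where $\partial_{t_0}\Delta=0$. By irreducibility, what remains is a connected Riemann surface. It contains $y_1=(1,1)$ and $y_0=(\mu_0^{-1},0)$. Let $Y$ be a relatively compact connected open subset containing both.

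Choose a small ball $B_*$ about $x_*$, with closure in $B\setminus\mathcal Z$, on which $M_0$ is proximal. If $B_*$ is small enough, the implicit function theorem gives holomorphic weights $(t_0(y,x),t(y))$ solving (12) on $Y\times B_*$. They equal $(1,1)$ at $y_1$, and give the dilute branch near $y_0$.

Choose $x_1\in\Omega'$ so close to $x_*$ that $x(\zeta)=x_1+\zeta(x_*-x_1)$ lies in $B_*$ for $|\zeta|\le2$. By avoiding countably many proper analytic sets, we may also require that:

- $x_1$ is generating;
- no positive sum vanishes at $x_1$;
- the denominator of $G(x_1,\mathbf 1)$ is nonzero on the branch given by $\hat H$.

Let $r\le1$ be maximal with $x(\mathbb D_r)\subset\Omega$. On that branch, (8) defines a quotient $G(y,\zeta)$ of holomorphic functions on $Y\times\mathbb D_r$. Delete from $Y$ the discrete set where the denominator vanishes at $\zeta=0$. This leaves $Y$ connected and removes neither $y_0$ nor $y_1$. We then have $\varrho\ge r$ on $Y$.

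Identity (10) holds as an identity of germs in $(x,t)$ at $t=1$. It persists along paths in $\Omega\setminus\mathcal Z$, and such paths reach every lift of $x_1$. So near $(y_1,0)$,
$$G(y,\zeta)=\hat H\big(x'(y,\zeta)\big)+\sum_a\Pr\nolimits_{\mathbf t}(a)\log t_a ,$$
with $x'$ given by (9). At $y_1$ we have $x'=x(\zeta)$. Hence, for $y$ near $y_1$, the point $x'$ is holomorphic in $\zeta\in\mathbb D_2$ and stays in $B$. The right side is then meromorphic in $\mathbb D_2$. So $\varrho\ge2>r$ on an open subset of $Y$.

By Lemma 6(b), $y_0$ is regular. Proposition 5 gives $x(\overline{\mathbb D}_r)\subset\Omega$, contradicting the maximality of $r$. ∎

## 6. Series in One Variable and the Radius of Convergence

### 6.1 The low-noise series

**Proof of Theorem 2(a).** At $\epsilon=0$ every $M_w$ with $w$ nonempty has rank one, so $d(x,z\mathbf 1,1)=\det(I-zP)$. The denominator of $G(x,\mathbf 1)$ is therefore nonzero there. Formula (8) gives the continuation along all paths in $\Omega_{P,T}$.

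Suppose that, for an admissible pair $y=(P,T)$, the series continues along a path leaving $\Omega_{P,T}$. Stop shortly before the first exit and perturb the path. This gives a polygonal path $\sigma$ in $\Omega_{P,T}$ with vertices in $\mathbb Q+i\mathbb Q$, ending at a point $c$, and a rational $r$, such that:

- the disc $c+\mathbb D_r$ is not contained in $\Omega_{P,T}$;
- the continuation along $\sigma$ is meromorphic in a larger disc about $c$;
- the denominator in (8) is nonzero at the end of $\sigma$.

Choose a ball $Y$ of complex pairs around $y$, with rational centre and radius, so small that for all its pairs $\sigma$ stays in $\Omega$ and the last property persists. Continuation along $\sigma$ defines
$$f(P',T',\zeta)=H\big(P',I+(c+\zeta)T'\big)$$
near $Y\times\{0\}$, and $\varrho(y)>r$.

The point $y$ cannot be regular in the sense of Lemma 6. For $\epsilon\ne0$, the map $(P',T',\epsilon)\mapsto(P',I+\epsilon T')$ is a submersion onto $\mathcal V$. Any extension of $f$ is locally constant on its fibres. If $y$ were regular, $H$ would thus continue as a function on $\mathcal V$ along a path leaving $\Omega$, contrary to Theorem 1.

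By Lemma 6(a), $y$ lies in a pluripolar set determined by $(\sigma,r,Y)$. There are countably many such triples. A pluripolar set meets the real parameter space in a Lebesgue-null set. This proves non-continuation for almost every pair.

It remains to find the arc. The values of $\epsilon$ at which $M_0$ is not proximal form a semialgebraic set disjoint from $\Omega_{P,T}$. If it contains no arc, it is finite. Then $\mu_0$ is locally bounded, holomorphic off a finite set, and $O(1+|\epsilon|)$, so it is affine in $\epsilon$.

The second Taylor coefficient of $\mu_0$ at $\epsilon=0$ is a rational function of $(P,T)$, and it suffices to show that it is not identically zero. Index the states from $0$, and formally set $T_{10}=1$ and the other $T_{s0}=0$. Then
$$(\mu_0-P_{00})(\mu_0-\epsilon P_{11})=\epsilon P_{01}P_{10}.$$
The coefficient is $P_{01}P_{10}(P_{00}P_{11}-P_{01}P_{10})/P_{00}^3$, which is not identically zero. ∎

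### 6.2 The radius of convergence for binary models

**Proof of Theorem 2(b).** By part (a), it suffices to exclude poles in the disc $|\epsilon|<\operatorname{dist}(0,\mathcal Y_{P,T})$. Put $\delta_a=\det M_a$ and $S=|\delta_0|^{1/2}+|\delta_1|^{1/2}$. For $q=2$,
$$\frac{\mu(w)}{1-\mu_2(w)/\mu(w)}=Z(w)+\frac{\mu_2(w)^2}{\mu(w)-\mu_2(w)}=Z(w)+O(|\det M_w|^{1/2}).$$
So $d(x,z\mathbf 1,1)/\det(I-zP)$ is holomorphic and nonzero for $|z|<1/S$. If $S<1$, the zero of $d$ at $z=1$ is simple, and $H$ has no pole.

Let $\lambda=\det P$, so that $\operatorname{tr}P=1+\lambda$. Then
$$\delta_0=\lambda\epsilon T_{10}(1-\epsilon T_{01}),\qquad\delta_1=\lambda\epsilon T_{01}(1-\epsilon T_{10}).$$
On each circle about $0$, $S$ is largest on the negative real axis. On that axis, within our disc, every $\mu(w)$ is real and nonzero, hence positive by continuity from $\epsilon=0$. We bound $S$ there.

If $\lambda<0$, then $\delta_a>0$, so $2\sqrt{\delta_a}\le\operatorname{tr}M_a$. Hence $S\le(1+\lambda)/2<1$.

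If $\lambda>0$, then $\delta_a<0$, so $\operatorname{tr}(M_0M_1)\ge2\sqrt{\delta_0\delta_1}$. Expanding $\det(M_0+M_1)$ gives
$$\lambda=\delta_0+\delta_1+\operatorname{tr}M_0\operatorname{tr}M_1-\operatorname{tr}(M_0M_1).$$
Therefore
$$S^2\le\operatorname{tr}M_0\operatorname{tr}M_1-\lambda\le\frac{(1+\lambda)^2}4-\lambda=\frac{(1-\lambda)^2}4<1 .\qquad∎$$

### 6.3 The symmetric model with erasures

**Proof of Theorem 3.** Let $0$ denote the erasure, and label the other letters $\pm1$. Put $\lambda=1-2p$ and $\theta=1-2\epsilon$.

Start from erasure probability $\frac12$, so that $M_0=P/2$. The weights $t_0=2e$ and $t=2(1-e)$ solve (12), and produce the model with erasure probability $e$. By (10), its entropy differs from $G$ by a function of $e$ alone. So (8) continues the entropy throughout the dominated region of either line. The dilute limit is $e=1$.

Fix a continuation to a point $c$ of that region, and let $r$ be the distance from $c$ to its boundary. Apply Lemma 6(b) with $Y$ the $e$-plane, minus the discrete set where the denominator of (8) vanishes at $c$. We show below that $e=1$ is not regular. It follows that $\varrho(e)=r$ outside a polar set. Using countably many paths and centres, as in Section 6.1, this rules out all continuation across the boundary for $e$ outside a single polar set.

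(a) The matrix $M_0=P/2$ is proximal for all $\epsilon$. The line contains generating points. Every positive sum is a polynomial in $\epsilon$ that is positive on $(0,1)$. By Proposition 5, $e=1$ is not regular.

For the arc, note that the discriminant of $2M_{+1}$ is $p^2+\lambda\theta^2$. This is not the square of a polynomial in $\epsilon$, so the top eigenvalue of $M_{+1}$ is not affine. The argument of Section 6.1 gives an arc on which $M_{+1}$ is not proximal.

(b) In the coordinate $\xi=(v_+-v_-)/(v_++v_-)$, the three projective maps are
$$\xi\mapsto\lambda\xi,\qquad\xi\mapsto\lambda\frac{\xi\pm\theta}{1\pm\theta\xi}.$$
For $|\lambda|<1$ they send the closed unit disc into its interior, so these parameters are dominated. For $|\lambda|=1$, $P$ is not proximal. The region is thus the disc $|\lambda|<1$.

For $a,b=\pm1$ we have $\varphi(a0^{n-1}b)=\log(1+ab\,\theta^2\lambda^n)$. By (11), the coefficient of $(1-e)^2$ in $G$ is
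$$-\frac12\sum_{n\ge1}\sum_\pm(1\pm\theta^2\lambda^n)\log(1\pm\theta^2\lambda^n)=-\sum_{j\ge1}\frac{\theta^{4j}}{2j(2j-1)}\,\frac{\lambda^{2j}}{1-\lambda^{2j}}.$$
Put $\lambda=s\eta$ with $\eta$ a root of unity, multiply by $1-s$, and let $s\uparrow1$. By dominated convergence the limit is
$$-\sum_{j:\,\eta^{2j}=1}\frac{\theta^{4j}}{(2j)^2(2j-1)}<0 .$$
The coefficient is thus unbounded near every root of unity, and has no meromorphic extension across any arc of the circle. So $e=1$ is not regular. ∎

## 7. Summary

As a function of all its parameters, the entropy rate of a hidden Markov process continues meromorphically up to the Yang–Lee set and no further. For almost every source and direction of the noise, the low-noise series has the same property. For almost every binary model, its radius of convergence is the distance to that set.

The proof needs one parameter that changes the weights of words without moving their zeros. The full parameter space has such a parameter, and so does the symmetric model with erasures. The symmetric model without erasures has none, and our method does not decide whether it has a natural boundary. We also do not know whether, with three or more states, a pole can lie closer to $\epsilon=0$ than the Yang–Lee set.

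## Appendix

**Proof of Lemma 1(a).** Write the chart as $v\xi=1$, for a column $\xi$. Let $v\in K$. The affine function $v'\mapsto v'M_w\xi$ has no zero in a ball of fixed radius about $v$. Hence $\|M_w\xi\|\le C|vM_w\xi|$. Also $\|v'M_w\|\le C|v'M_w\xi|$ on $U$, and $U$ contains a basis, so $\|M_w\|\le C\|M_w\xi\|$. Thus
$$|vM_w\xi|\asymp\|vM_w\|\asymp\|M_w\|\qquad(v\in K).$$
The identity $vM_{uw}\xi=(vM_u\xi)(f_u(v)M_w\xi)$ gives the first estimate in (2).

For the contraction we use the argument of Earle and Hamilton [19]. For a fixed small $\eta>0$ and every $v\in U$, the map $f_a+\eta(f_a-f_a(v))$ sends $U$ into itself. It therefore does not expand the Carathéodory metric at $v$. So $f_a$ contracts that metric by $\gamma=(1+\eta)^{-1}$. On $K$ the metric is comparable to the Euclidean one, so $\|Df_w(v)\|\le C\gamma^{|w|}$ there.

For $v'\xi=0$ we have
$$Df_w(v)v'=\frac{v'M_w-(v'M_w\xi)f_w(v)}{vM_w\xi},$$
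and the numerator vanishes for $v'=v$. Hence
$$\|M_w-(M_w\xi)f_w(v)\|\le C\gamma^{|w|}\|M_w\|\qquad(v\in K).$$
This gives the second estimate in (2) and the bound on the diameter. The same $U$ works for nearby parameters, so the constants are uniform. ∎

**Proof of Lemma 1(b).** Write $M_w=\|M_w\|\,(r_w\ell_w+O(\gamma^{|w|}))$, with a unit column $r_w$ and a unit row $\ell_w$. Fix $\gamma_1\in(\gamma,1)$. By the product estimate, adding a letter on the left moves $[\ell_w]$ by $O(\gamma_1^{|w|})$. Adding one on the right moves $[r_w]$ by $O(\gamma_1^{|w|})$.

Left-infinite words $u$ and right-infinite words $u'$ thus define limit directions $[\ell_u]$ and $[r_{u'}]$. These form compact sets $\Lambda$ and $\Lambda'$. If $\ell_ur_{u'}=0$, the truncations to length $n$ satisfy
$$\|M_{u_nu'_n}\|\le C\gamma_1^n\|M_{u_n}\|\,\|M_{u'_n}\|,$$
contrary to the product estimate. So $|\ell_ur_{u'}|\ge c>0$ for unit representatives. In particular, $\Lambda$ lies in an affine chart.

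On a small neighbourhood of $\Lambda$, every $f_w$ with $w$ long is therefore defined, and takes values within $O(\gamma_1^{|w|})$ of $[\ell_w]$. The maps of short words, being prefixes of long ones, are defined there too. Passing to the limit gives $f_a[\ell_u]=[\ell_{ua}]$.

The function
$$V(v)=\sum_{n\ge0}\max_{|w|=n}\operatorname{dist}(f_w(v),\Lambda)$$
is continuous on this neighbourhood and vanishes exactly on $\Lambda$. Near $\Lambda$ it satisfies $V(f_a(v))\le V(v)-\operatorname{dist}(v,\Lambda)$. For small $\delta$, the set $U=\{V<\delta\}$ shows that $x$ is dominated. ∎

**Proof of Lemma 7.** Let $\mathcal N$ be the closed semialgebraic set on which neither $M_0$ nor $M_1$ is proximal. We first show that it has real codimension at least two.

Otherwise it contains a piece of smooth real hypersurface on which both matrices have distinct nonzero eigenvalues. On a smaller piece, $|\nu_0|=|\nu_1|=1$, where $\nu_a$ is the ratio of two different eigenvalues of $M_a$. Both differentials $d\nu_a$ vanish on the complex tangent spaces of this hypersurface. So $d\nu_0\wedge d\nu_1$ vanishes on it, and hence identically.

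Continue this identity to a generic point at which $P$ is triangular. With that $P$ fixed, $\nu_0$ and $\nu_1$ are constant multiples of $W_{i0}/W_{j0}$ and $W_{k1}/W_{l1}$, where $i\ne j$ and $k\ne l$. The first function is not constant. Scaling column $0$ of $W$, and compensating in column $1$, fixes the first function and changes the second. So their differentials are independent, a contradiction.

Suppose now that the lemma fails. Then $B\cap\partial\Omega'\subset\mathcal Z\cup\mathcal N$. This set has real codimension at least two, so its complement in $B$ is connected and lies in $\Omega'$. Each $\mu(w)$ is bounded and holomorphic on that complement. By the removable singularity theorem it extends holomorphically to $B$, and its modulus is still the spectral radius of $M_w$.

The extension has no zero. Otherwise $M_w$ would be nilpotent on a piece of complex hypersurface. Since $\det M_w=0$ there, $Z(w)$ would vanish identically on one of the irreducible hypersurfaces $\det P=0$ or $W_{sa}=0$. But each of these contains a nonnegative parameter with $Z(w)>0$.

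The functions $Z(w)/\mu(w)$ are thus holomorphic on $B$ and bounded by $q$. They tend to one on $\Omega'$ as $|w|\to\infty$. By Vitali's theorem they tend to one locally uniformly on $B$. So $B$ misses $\mathcal Y$ and lies in $\Omega$, contrary to the hypothesis. ∎
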